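# The price of a priori domination in failure-prone sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In PROBABILISTIC MIN DOMINATING SET, master sensors are chosen before the sensors fail independently, and every survivor left without a master becomes one. We ask how much the best such choice loses against recomputing a minimum dominating set of the surviving graph. Over all graphs of maximum degree at most $\Delta$ and all survival probabilities, the worst ratio of the two expected costs is $(1+o(1))\sqrt{\Delta/e}$. The same holds with a bound $\Lambda$ on expected degrees in place of $\Delta$, and a deterministic polynomial algorithm achieves this ratio. In unit disk graphs the worst ratio is $(5+o(1))\ln\Lambda$. In a minor-closed class it is either bounded or $\Theta(\sqrt\Lambda)$, and we characterize the two cases.

## 1 Sensor networks and the price of an a priori solution

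A sensor network is operational when every working sensor is a master or is linked to a working master. After failures, the operator can either choose the masters afresh or patch a set prepared in advance. Boria, Murat and Paschos [6] model the second option and look for the best set to prepare. We ask how many more masters it needs than the first.

Let $G(V,E)$ be a graph in which each vertex $v$ survives independently with probability $p_v\in(0,1]$. Denote by $V'$ the set of survivors and put $G'=G[V']$. We write $\Gamma(v)$ and $\Gamma[v]$ for open and closed neighbourhoods, $\Gamma[X]=\bigcup_{v\in X}\Gamma[v]$, and $x(X)=\sum_{v\in X}x_v$ for any vector $x$.

Given an *a priori solution* $D$, the *modification strategy* $\mathtt M$ of [6] keeps $D\cap V'$ and adds every survivor that this set does not dominate. The expected size of the resulting set $D'$ is the *functional*

$$F(D)=p(D)+\sum_{v\notin D}p_v\prod_{u\in\Gamma(v)\cap D}(1-p_u).\tag{1}$$

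The *contribution* of a vertex is its term in (1). PROBABILISTIC MIN DOMINATING SET asks for a dominating set of $G$ minimizing $F$.

**Remark 1.** Formula (1) is valid for every $D\subseteq V$. Adding an undominated vertex to $D$ increases no contribution. Hence any set can be completed to a dominating set without increasing $F$, and we leave this step implicit. ∎

Writing $\gamma$ for the domination number, we compare

$$A=\min_D F(D)\qquad\text{and}\qquad R=\mathbb E[\gamma(G')].$$

Thus $R$ is the cost of exact reoptimization, and $R\le A$. We call $A/R$ the *price* of the instance. Two further parameters are used:

$$\mu=p(V),\qquad \lambda=1+\max_v p(\Gamma(v)).$$

The first is the expected number of survivors. The second satisfies $p(\Gamma[v])\le\lambda\le\Delta+1$, where $\Delta$ is the maximum degree.

**Example 1.** For $N\ge2$, let $T_N$ consist of $N$ disjoint stars with $N$ leaves each, together with a *hub* adjacent to all other vertices. This graph is planar and has treewidth 2. Let the hub fail with probability $1/N$, and let no other vertex fail. Then $\lambda=N^2+N+1$.

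Reoptimization uses the hub if it survives, and the $N$ centres otherwise, so $R\le2$. In an a priori solution, each star contributes at least 1: either its centre is in $D$, or each leaf contributes at least $1/N$. So $A\ge N$, and the price is at least $(1/2-o(1))\sqrt\lambda$. ∎

For a graph class $\mathcal C$, let $\rho_{\mathcal C}(\Lambda)$ be the supremum of the price over all $G\in\mathcal C$ and all probabilities with $\lambda\le\Lambda$. We obtain the following values as $\Lambda\to\infty$.

| Class $\mathcal C$ | $\rho_{\mathcal C}(\Lambda)$ | Reference |
|---|---|---|
| minor-closed, missing some $T_N$ | $O(1)$ | Proposition 2 |
| minor-closed, containing every $T_N$ | $\Theta(\sqrt\Lambda)$ | Proposition 2 |
| unit disk graphs | $(5+o(1))\ln\Lambda$ | Corollary 2 |
| all graphs | $(1+o(1))\sqrt{\Lambda/e}$ | Propositions 5 and 6 |

The last line is our main result. For rational probabilities, each upper bound in the table is achieved by a deterministic polynomial algorithm. We also prove an asymptotically sharp bound on $A$ in terms of the geometric mean of $R$ and $\mu$ (Proposition 4).

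Throughout, $S$ is a minimum dominating set of $G'$, selected by a fixed rule. It is only required to dominate the survivors. Our first result bounds the weight of all the vertices that it misses in $G$.

**Proposition 1.** *Put $U(X)=p(V\setminus\Gamma[X])$. Then $\mathbb E[U(S)]\le R\ln(e\mu/R)$. Moreover, $\mu\le4\lambda R$.*

**Proof.** If $S=X$, then all vertices of $X$ survive and all vertices outside $\Gamma[X]$ fail. So $\Pr[S=X]\le e^{-U(X)}\prod_{u\in X}p_u$. With $t=R/\mu$,

$$\mathbb E\left[t^{|S|}e^{U(S)}\right]\le\sum_{X\subseteq V}\prod_{u\in X}tp_u=\prod_{u\in V}(1+tp_u)\le e^{R}.$$

Jensen's inequality gives $R\ln t+\mathbb E[U(S)]\le R$, which is the first claim.

Next, $\mu\le\lambda|S|+U(S)$ for every outcome. Taking expectations and setting $\sigma=\mu/R$, we get

$$\sigma\le\lambda+1+\ln\sigma\le\lambda+\sigma/2+\ln2.$$

Hence $\sigma\le2\lambda+2\ln2\le4\lambda$. ∎

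From now on, $L$ is an integer with $\ln\lambda+3\le L\le\ln\lambda+5$. Proposition 1 gives

$$\mathbb E[U(S)]\le LR\qquad\text{and}\qquad \mu e^{-L}\le R.\tag{2}$$

## 2 A few words on a priori solutions and reoptimization

The comparison between a priori strategies and reoptimization goes back to the early work on probabilistic routing, described by Bertsimas, Jaillet and Odoni [3]. For the metric travelling salesman problem with independent customers, the two costs are within a constant factor [15].

For domination, [6] gives approximation ratios $\Delta-\ln\Delta$ for identical sensors and $O(\Delta^2/\log\Delta)$ for heterogeneous ones, both relative to $A$. Proposition 5 gives a ratio of smaller order relative to the smaller benchmark $R$. To our knowledge, the ratio $A/R$ has not been studied before.

The closest results concern other models of uncertainty.

- In universal set cover, each element is assigned to a set in advance. For adversarial requests among $n$ elements, the optimal ratio is $\widetilde\Theta(\sqrt n)$ [11]. For independent random requests, Grandoni et al. [8] and Gupta, Kehne and Levin [10] obtain logarithmic ratios. In these models the sets never fail.
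- For domination under independent *edge* failures, Censor-Hillel, Dudeja and Giakkoupis [7] give a one-round rule whose ratio to reoptimization is logarithmic in the maximum expected degree.

In our model, one failure can deprive many vertices of their master at once. Example 1 shows that this rules out a logarithmic guarantee for $\mathtt M$.

Several of our tools have precedents. Proposition 1 is an exponential-moment variant of the counting over small covers used in [8]. Choosing vertices at random and adding the undominated ones is a classical argument [1]. The inequalities (4) below are analogous to Border's constraints for auctions [5]. In Section 3.1, the degree threshold adapts the rule analysed for outerplanar graphs by Bonamy, Cook, Groenland and Wesolek [4], and contracting stars around a dominating set is a technique used in [2, 4]. Section 3.2 uses the standard comparison between independent and dominating sets of unit disk graphs [14].

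## 3 The price in trees, minor-closed classes and unit disk graphs

### 3.1 Trees and minor-closed classes

We first give a condition under which it suffices to choose the vertices of large expected degree.

**Lemma 1.** *Let $c\ge1$ be an integer. Suppose that every induced subgraph $J$ of $G$ has at most $C\gamma(J)$ vertices of degree at least $c$ in $J$. Then $D=\{u:p(\Gamma(u))\ge c\}$ satisfies $F(D)\le(c+(c+1)C)R$.*

**Proof.** Put $\xi_u=|\Gamma(u)\cap V'|$, $m_u=\mathbb E[\xi_u]$ and $\eta_u=\max\{\xi_u-c+1,0\}$. Reveal the neighbours of $u$ in a fixed order. If a $c$-th survivor appears, then $\eta_u$ is one plus the number of later survivors; otherwise $\eta_u=0$. By independence,

$$m_u-c+1\le\mathbb E[\eta_u]\le(1+m_u)\Pr[\xi_u\ge c].\tag{3}$$

For $u\in D$, (3) gives $1\le(c+1)\Pr[\xi_u\ge c]$. For $u\notin D$, it gives $\mathbb E[\eta_u]\le(c+1)\Pr[\xi_u\ge c]$.

Every vertex added by $\mathtt M$ is dominated by a vertex of $S$, and that vertex cannot belong to $D$. Therefore

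$$|D'|\le|D\cap V'|+\sum_{u\in S\setminus D}(1+\xi_u)\le|D\cap V'|+c|S|+\sum_{u\in V'\setminus D}\eta_u.$$

Since $\xi_u$ is independent of the survival of $u$, taking expectations yields

$$F(D)\le cR+(c+1)\sum_u p_u\Pr[\xi_u\ge c].$$

The last sum is the expected number of vertices of degree at least $c$ in $G'$, which is at most $CR$. ∎

A forest has at most $3\gamma$ vertices of degree at least 2 [12]. An outerplanar graph has at most $5\gamma$ vertices of degree at least 4 [4].

**Corollary 1.** *The price is at most 11 in forests and at most 29 in outerplanar graphs.*

More generally, excluding one of the graphs of Example 1 as a minor is enough.

**Lemma 2.** *For every $N\ge2$ there are integers $c,C$ such that every graph $J$ with no $T_N$ minor has at most $C\gamma(J)$ vertices of degree at least $c$.*

**Proof.** By Mader's theorem [13], there is an integer $d\ge1$ such that every simple graph with no $T_N$ minor has at most $d$ times as many edges as vertices. Put $a=(N+1)^2+1$ and $c=2da$.

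Let $Q$ be a minimum dominating set of $J$. Partition the vertices into *cells* $V_s$, $s\in Q$, with $s\in V_s\subseteq\Gamma[s]$. A vertex outside $Q$ of degree at least $c$ has one of the following properties:

1. it has neighbours in more than $2d$ cells;
2. it has at least $a$ neighbours in a single cell.

Let $X$ be the set of vertices outside $Q$ with property 1. Contract each connected set $V_s\setminus X$. The resulting simple graph has $|Q|+|X|$ vertices. Each vertex of $X$ has degree at least $2d+1$ in it, because neighbours in different cells remain distinct. Thus $(2d+1)|X|/2\le d(|Q|+|X|)$, so $|X|\le2d|Q|$.

To a vertex $u\notin Q$ with property 2, assign a pair $(s,t)$ such that $u\in V_s$ and $u$ has at least $a$ neighbours in $V_t$. These two cells are equal or joined by an edge. Contracting all cells shows that there are at most $(2d+1)|Q|$ such ordered pairs.

Suppose that one pair $(s,t)$ is assigned to $N+1$ vertices $u_0,\dots,u_N$. Since $a=N(N+1)+N+2$, we can greedily choose pairwise disjoint sets

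$$Y_i\subseteq(\Gamma(u_i)\cap V_t)\setminus\{t,u_0,\dots,u_N\},\qquad |Y_i|=N,\quad 0\le i\le N.$$

The set $\{s,t,u_0\}\cup Y_0$ is connected and is disjoint from the stars $\{u_i\}\cup Y_i$, $1\le i\le N$. It is adjacent to their centres through $s$ and to their leaves through $t$. Contracting it produces a $T_N$ minor, a contradiction.

So each pair is assigned to at most $N$ vertices. Counting $Q$ as well, we may take $C=(N+1)(2d+1)$. ∎

**Proposition 2.** *Let $\mathcal C$ be a minor-closed class. If some $T_N$ is not in $\mathcal C$, the price on $\mathcal C$ is bounded by a constant depending only on $N$. Otherwise $\rho_{\mathcal C}(\Lambda)=\Theta(\sqrt\Lambda)$.*

**Proof.** The first case follows from Lemmas 1 and 2. In the second, Example 1 gives the lower bound and Proposition 5 below gives the upper bound. ∎

### 3.2 Unit disk graphs

In a unit disk graph, the sensors are points of the plane, and two sensors are linked when their distance is at most 1. We treat these graphs through their excluded induced stars.

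**Proposition 3.** *Fix $k\ge1$, and let $\mathcal C$ be the class of graphs with no induced $K_{1,k+1}$. Then $\rho_{\mathcal C}(\Lambda)=(k+o(1))\ln\Lambda$.*

**Proof.** Start with $D=\emptyset$ and scan the vertices in any order. Put $v$ in $D$ if $p(\Gamma(v)\cap D)<L$ at that moment. A rejected vertex contributes at most $p_ve^{-L}$, so (2) gives $F(D)\le p(D)+R$.

For $v\in D$, let $\xi_v$ count the surviving neighbours of $v$ that were put in $D$ before it. The mean and variance of $\xi_v$ are less than $L$. Call $v$ *good* if it survives and $\xi_v\le L+L^{2/3}$. By independence and Chebyshev's inequality, this has probability at least $p_v(1-L^{-1/3})$.

Greedy colouring in scanning order partitions the good vertices into at most $L+L^{2/3}+1$ independent sets of $G'$. A closed neighbourhood contains at most $k$ vertices of an independent set, so each of these sets has at most $k|S|$ vertices. Taking expectations,

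$$(1-L^{-1/3})\,p(D)\le k(L+L^{2/3}+1)R.$$

As $L\ge3$, we obtain $F(D)\le k(L+O(L^{2/3}))R$, which proves the upper bound.

For the lower bound, join a hub to all vertices of $k$ disjoint cliques of size $m$, and let $m\to\infty$. This graph belongs to $\mathcal C$. Put $\pi=1/\ln m$. The hub fails with probability $\pi$, and each other vertex survives with probability $\pi$. Then $R\le1+k\pi$ and $\ln\lambda\sim\ln m$.

A clique containing $j$ vertices of $D$ contributes at least

$$\pi j+(m-j)\pi^2(1-\pi)^j.$$

Fix $\varepsilon\in(0,1)$. If $\pi j\le(1-\varepsilon)\ln m$, then $j\le\ln^2m$ and $(1-\pi)^j\ge m^{-(1-\varepsilon)/(1-\pi)}$, so the second term is at least $m^{\varepsilon-o(1)}$. Hence, for large $m$, each clique contributes at least $(1-\varepsilon)\ln m$, whatever $j$ is. It follows that $A\ge(k-o(1))\ln m$. ∎

**Corollary 2.** *For the class $\mathcal C$ of unit disk graphs, $\rho_{\mathcal C}(\Lambda)=(5+o(1))\ln\Lambda$.*

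**Proof.** Unit disk graphs have no induced $K_{1,6}$ [14]. To realize the lower bound for $k=5$, place the hub at the centre of a regular pentagon of circumradius $0.9$, and each clique very close to one corner. The sides of this pentagon are longer than 1. ∎

## 4 The price in general graphs

### 4.1 Upper bounds and a polynomial algorithm

Call a pair of nonnegative vectors $(x,z)$ indexed by $V$ *admissible* if

$$z_v+x(\Gamma[v]\setminus H)\ \ge\ \prod_{u\in H}(1-p_u)\qquad\text{for all }v\in V\text{ and }H\subseteq\Gamma(v).\tag{4}$$

Reoptimization provides such a pair, namely

$$x^*_u=\Pr[u\in S],\qquad z^*_v=\Pr[v\notin\Gamma[S]].$$

Indeed, if all vertices of $H$ fail, then either $v\notin\Gamma[S]$ or $S$ meets $\Gamma[v]\setminus H$. A union bound gives (4). Moreover,

$$x^*(V)=R,\qquad\sum_vp_vz^*_v=\mathbb E[U(S)].\tag{5}$$

The next lemma rounds an admissible pair to an a priori solution.

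**Lemma 3.** *Let $(x,z)$ be admissible and let $K>0$. Let $B,W\subseteq V$ be such that $p(\Gamma(v)\cap B)\ge L$ for all $v\notin B\cup W$. Then some $D\subseteq V$ satisfies*

$$F(D)\le p(B)+Kx(V\setminus B)+\frac{p(W)}{eK}+\sum_vp_vz_v+e^{-L}p(V\setminus W).$$

*For rational data, such a set can be computed in deterministic polynomial time.*

**Proof.** For $y\in[0,1]^V$ define

$$r_v(y)=(1-y_v)\prod_{u\in\Gamma(v)}(1-p_uy_u),\qquad \widetilde F(y)=\sum_vp_vy_v+\sum_vp_vr_v(y).$$

The function $\widetilde F$ agrees with $F$ on characteristic vectors and is affine in each coordinate. We can therefore round the coordinates to 0 or 1, one at a time, without increasing it. It suffices to find a vector $y$ satisfying the bound.

Set $y_u=1$ for $u\in B$, and $y_u=\min\{1,Kx_u/p_u\}$ otherwise. Then

$$\sum_up_uy_u\le p(B)+Kx(V\setminus B).$$

If $y_v=1$, then $r_v(y)=0$. Otherwise put $H=\{u\in\Gamma(v):y_u=1\}$ and $s=x(\Gamma[v]\setminus H)$. We have $y_v\ge Kx_v$, and $p_uy_u=Kx_u$ for all $u\in\Gamma(v)\setminus H$. By (4),

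$$r_v(y)\le e^{-Ks}\prod_{u\in H}(1-p_u)\le e^{-Ks}(z_v+s)\le z_v+\frac1{eK}.$$

We use this estimate for $v\in W$. For $v\notin W$, either $v\in B$ and $r_v(y)=0$, or $r_v(y)\le e^{-p(\Gamma(v)\cap B)}\le e^{-L}$. Summing with weights $p_v$ proves the lemma. ∎

**Proposition 4.** *Every instance satisfies*

$$A\le\frac2{\sqrt e}\sqrt{\mu R}+R\ln\frac{e\mu}{R}.$$

**Proof.** Apply Lemma 3 to $(x^*,z^*)$ with $B=\emptyset$, $W=V$ and $K=\sqrt{\mu/(eR)}$. Then use (5) and Proposition 1. ∎

Since $\mu\le4\lambda R$, the price is $O(\sqrt\lambda)$. This argument does not give the right constant, because it charges each vertex of $S$ twice: in the term $Kx(V)$, and again for its neighbourhood in the term $p(W)/(eK)$. We now choose a cheap set $B$ so that, to leading order, vertices outside $B$ pay only the first charge and vertices of $B$ only the second.

**Proposition 5.** *Every instance has a dominating set $D$ with*

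$$F(D)\le\left(\sqrt{\lambda/e}+O\!\left(\lambda^{1/4}\sqrt{\ln(2\lambda)}\right)\right)R,$$

*where the implicit constant is absolute. For rational probabilities, such a set can be computed in deterministic polynomial time.*

**Proof.** Choose an integer $K$ with $\sqrt{\lambda/e}\le K\le\sqrt{\lambda/e}+2$, and put $\tau=\lceil\lambda^{3/4}L^{1/2}\rceil$.

*Step 1: an admissible pair.* Let $(x,z)$ minimize $x(V)$ among admissible pairs satisfying $\sum_vp_vz_v\le Lx(V)$. By (2) and (5), the pair $(x^*,z^*)$ is feasible for this linear program. Hence

$$x(V)\le R,\qquad\sum_vp_vz_v\le LR.\tag{6}$$

For fixed $v$, consider the left side of (4) minus its right side, as a function of $H$. Adding $u$ to $H$ changes it by $-x_u+p_u\prod_{w\in H}(1-p_w)$. This increment is nonincreasing in $H$, so the function is submodular.

Submodular functions can be minimized in polynomial time, so the constraints can be separated in polynomial time. A rational linear program with polynomial-time separation, each of whose constraints has polynomial encoding length, can be solved in polynomial time. Both facts are proved in [9].

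*Step 2: the set $B$.* Start with $B=\emptyset$, and maintain

$$W=\{v:p(\Gamma[v]\cap B)<L\}.$$

While some $u\notin B$ has $p(\Gamma[u]\cap W)>\tau$, add it to $B$. Let $W_u$ be the set $W$ just before $u$ is added.

For each $v$, the vertices of $\Gamma[v]$ added while $v\in W$ have total probability at most $L+1$. Therefore

$$\tau\,p(B)\le\sum_{u\in B}p_u\,p(\Gamma[u]\cap W_u)=\sum_vp_v\sum_{\substack{u\in B\cap\Gamma[v]\\ v\in W_u}}p_u\le(L+1)\mu\le4(L+1)\lambda R.\tag{7}$$

Now consider the final sets $B$ and $W$. Multiply (4) for $H=\emptyset$ by $p_v$ and sum over $v\in W$. The stopping rule and (6) give

$$p(W)\le\sum_ux_u\,p(\Gamma[u]\cap W)+LR\le\lambda x(B)+(\tau+L)R.\tag{8}$$

*Step 3: rounding.* The sets $B$ and $W$ satisfy the hypothesis of Lemma 3. Since $\lambda/(eK)\le K$, (8) implies

$$Kx(V\setminus B)+\frac{p(W)}{eK}\le Kx(V)+\frac{\tau+L}{eK}R.$$

Together with (2), (6) and (7), Lemma 3 yields

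$$\frac{F(D)}R\le K+\frac{4(L+1)\lambda}{\tau}+\frac{\tau+L}{eK}+L+1.$$

Every term after $K$ is $O(\lambda^{1/4}L^{1/2})$, and $L=O(\ln(2\lambda))$. ∎

### 4.2 Lower bounds for heterogeneous and identical sensors

To match Proposition 5, we replace each centre in Example 1 by many unreliable copies.

The graph $G(h,N,b,m)$ has $h$ *hubs* and $N$ disjoint groups, each consisting of $b$ *spares* and $m$ *clients*. A hub is adjacent to every other vertex. A spare is adjacent to every other vertex of its group. There are no further edges.

Let $q$ be the probability that all hubs fail. Each spare survives with probability $\pi<1$, and each client with probability $\theta$.

**Lemma 4.** *In this instance,*

$$R\le1+qN\left(1+\theta m(1-\pi)^b\right).$$

*If $q\theta m\ge1$, then $A\ge N$. If $q\theta m\ge e$, then $A\ge2(1-\pi)N$.*

**Proof.** A surviving hub dominates $G'$. If there is none, take one surviving spare from each group that has one, and all surviving clients of the other groups. This gives the bound on $R$.

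Suppose that $D$ contains $j$ spares of a group. Each client of that group contributes at least $\theta q(1-\pi)^j$, whether or not it is in $D$. So the group contributes at least

$$\pi j+q\theta m(1-\pi)^j.$$

If $q\theta m\ge1$, this is at least 1 by Bernoulli's inequality. If $q\theta m\ge e$, put $w=\pi j/(1-\pi)$. Since $(1-\pi)^j\ge e^{-w}$ and $e^{1-w}\ge2-w$, the contribution is at least

$$(1-\pi)w+e^{1-w}\ge(1-\pi)(w+e^{1-w})\ge2(1-\pi).$$

Summing over the groups finishes the proof. ∎

**Proposition 6.**

1. *For the class $\mathcal C$ of all graphs, $\rho_{\mathcal C}(\Lambda)=(1+o(1))\sqrt{\Lambda/e}$. Likewise, the supremum of the price over all graphs of maximum degree at most $\Delta$ and all probabilities is $(1+o(1))\sqrt{\Delta/e}$.*
2. *The constant $2/\sqrt e$ in Proposition 4 cannot be decreased.*
3. *For every fixed $p\in(0,1)$, there is a sequence of instances with all probabilities equal to $p$ and $\lambda\to\infty$, whose price is at least*
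$$\left(\max\left\{\frac12,\frac{1-p}{\sqrt e}\right\}-o(1)\right)\sqrt\lambda.$$

**Proof.** For an integer $t\to\infty$, take

$$h=1,\quad q=1/t,\quad\theta=1,\quad m=\lceil et\rceil,\quad\pi=t^{-1/2},\quad b=\lceil t^{2/3}\rceil.$$

Then $q\theta m\ge e$ and $m(1-\pi)^b\le me^{-t^{1/6}}\to0$. By Lemma 4,

$$A\ge(2-o(1))N,\qquad R\le1+(1+o(1))N/t.$$

For item 1, set $N=t$. Both $\lambda$ and the maximum degree are $(e+o(1))t^2$, and the price is at least $(1-o(1))t$. Consecutive values of $t$ give asymptotically equal parameters, so the lower bounds hold along all values of $\Lambda$ and $\Delta$. The upper bounds follow from Proposition 5 and $\lambda\le\Delta+1$.

For item 2, set $N=t^2$. Now $\mu\sim et^3$ and $R\le(1+o(1))t$. Hence

$$A\ge(2-o(1))t^2\ge\left(2/\sqrt e-o(1)\right)\sqrt{\mu R}.$$

Since $\mu/R\to\infty$, the logarithmic term of Proposition 4 is $o(\sqrt{\mu R})$.

For item 3, give every vertex probability $p$ and let $h\to\infty$, so that $q=(1-p)^h\to0$. For $s\in\{1,e\}$, take

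$$N=\lfloor1/q\rfloor,\qquad b=2h,\qquad m=\lceil s/(pq)\rceil.$$

Then $\lambda\sim sN^2$ and $pm(1-p)^b\le(s/q+1)q^2\to0$. Lemma 4 gives $R\le2+o(1)$. It also gives $A\ge N$ when $s=1$, and $A\ge2(1-p)N$ when $s=e$. These are the two claimed bounds. ∎

## 5 Conclusion

Fixing the masters in advance and repairing with $\mathtt M$ loses a factor $(1+o(1))\sqrt{\Delta/e}$ against reoptimization in the worst case. The loss is inherent in the strategy, since an optimal a priori solution incurs it and a polynomial algorithm matches it. It falls to a logarithm in unit disk graphs, and to a constant in exactly those minor-closed classes that miss some $T_N$.

Two constants remain to be determined. For identical sensors with a fixed $p$, our lower bound approaches the upper bound only as $p\to0$.

For trees, the supremum of the price lies between $e/(e-1)$ and 11. To see the lower bound, take a root and $N$ children, none of which fail, and give each child $m$ leaves surviving with probability $1/m$. Then $A\ge N$ and $R\le1+N(1-(1-1/m)^m)$. We do not know whether $e/(e-1)$ is the exact value.
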